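\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\diag}{\mathrm{diag}}

\title{A Sharp Speed Limit for $k$-Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $k$-variance $\Var_k(\mu)$ is the expected Wasserstein-1 distance between two independent samples of size $k$ from $\mu$. It serves as a complexity term in margin bounds, and in practice it is evaluated at a much smaller $k$ than the bounds call for. We ask how far it can drop between two sample sizes, and show that in every metric space the limit is the parametric rate, with constant one. For Poisson sample sizes, the $k$-variance multiplied by the square root of the sampling intensity is exactly monotone. For fixed sizes $k<m$, we prove $\sqrt k\,\Var_k(\mu)\le(1+O(\log m/m))\sqrt m\,\Var_m(\mu)$ uniformly over all spaces and measures, and the correction factor disappears once $m\gtrsim k\log(2k)$. In particular, $\sqrt k\,\Var_k(\mu)$ always tends to its supremum. The proof rests on an exact identity between a binomial average of $k$-variances and the Gaussian width of the Lipschitz functions under a Bayesian bootstrap.
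\end{abstract}

\section{Introduction}

Optimal transport gives a way to measure the complexity of learned features. Chuang et al.\ \cite{chuang} bound the generalization gap of a classifier in terms of the $k$-variance \cite{solomon} of the features in each class, where $k$ is the number of training points in that class. Their experiments use about 200 points per class, split into halves. On CIFAR-10, the bound therefore involves $\Var_{5000}$, while the measured quantity is $\Var_{100}$.

How much can the $k$-variance drop in between? Convexity gives $\frac km\Var_k\le\Var_m\le\Var_k$ for $k<m$. The central limit theorem shows that the decay is \emph{eventually} no faster than $m^{-1/2}$, but it says nothing about a given range of sample sizes. A distribution might look high-dimensional to a small sample and become much easier to match once its clusters are resolved. For general classes of test functions, decay at rate $1/k$ does occur over arbitrarily long ranges (Section~\ref{sec:analysis}).

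We show that this cannot happen for optimal transport: the parametric rate is a speed limit at every scale. The best earlier result we know of, due to Boedihardjo \cite{boedihardjo}, gives such a limit for the one-sample error up to a factor $11\sqrt{\log(2m)}$. We find that the two-sample quantity used in \cite{chuang} obeys an exact monotonicity law. Our contributions are as follows.
\begin{itemize}
\item We prove that the $k$-variance, rescaled by the parametric rate, is monotone for Poisson sample sizes in every metric space (Theorem~\ref{thm:poisson}).
\item We obtain the same comparison for fixed sizes $k<m$ up to a factor $1+O(\log m/m)$, and with no loss when $m\gtrsim k\log(2k)$ (Theorem~\ref{thm:fixed}). The asymptotic constant is thus an upper bound at every sample size (Corollary~\ref{cor:limit}).
\item We derive both results from an exact Gaussian formula for averages of $k$-variances (Theorem~\ref{thm:identity}) and an inequality for the Gaussian width of the Lipschitz polytope (Theorem~\ref{thm:width}).
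\end{itemize}
Exact monotonicity between consecutive fixed sample sizes remains open; see Section~\ref{sec:conclusion}.

\section{Related Work}

\textbf{Rates for Empirical Optimal Transport.} Solomon et al.\ \cite{solomon} introduced the $k$-variance. The analysis in \cite{chuang} uses \cite{fournier,weed} to bound it from above, at rate $k^{-1/d}$ in dimension $d>2$ and at rate $k^{-1/2}$ for clusterable measures. On the real line, explicit formulas give much finer information \cite{bobkov}. The closest work to ours is \cite{boedihardjo}, which compares two sample sizes for an arbitrary measure. Writing $\mu_k$ for the empirical measure, its Lemma 4.5 states that, when $k$ divides $m$,
\begin{equation}\label{eq:boed}
\E\,\W_1(\mu_m,\mu)\ \ge\ \frac{1}{11\sqrt{\log(2m)}}\sqrt{\frac km}\ \E\,\W_1(\mu_k,\mu).
\end{equation}

\textbf{Exact Identities and Gaussian Mixtures.} Xu \cite{xu} showed that the mean cost of bipartite matching equals the mean cost of semidiscrete transport with Dirichlet masses, and used this to study matching asymptotics. That identity is an essential input here, and we state it as Theorem~\ref{thm:xu}. We also use the representation of the Laplace law as a Gaussian scale mixture \cite{andrews}; see \cite{eskenazis} for other sharp inequalities obtained from such mixtures. Expressing the mean width of a polytope as a sum over its edges is classical \cite{schneider}, and the faces of the Lipschitz polytope are studied in \cite{gordon}.

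\section{Optimal Transport and the Bayesian Bootstrap}

Throughout, $\mu$ is a probability measure with finite first moment on a Polish metric space with distance $d$. For a signed measure $\sigma$ of total mass zero, let $\|\sigma\|=\sup_{\Lip(h)\le1}\int h\,d\sigma$. By Kantorovich--Rubinstein duality, $\W_1(\mu,\nu)=\|\mu-\nu\|$.

\begin{definition}[$k$-variance, as normalized in \cite{chuang}]
Let $\mu_k,\mu_k'$ be the empirical measures of two independent i.i.d.\ samples of size $k$ from $\mu$. Then $\Var_k(\mu)=\E\,\W_1(\mu_k,\mu_k')$.
\end{definition}

We write $V_k=k\Var_k(\mu)$ for the expected total matching cost, with $V_0=0$. This is the expected norm of a sum of $k$ centered i.i.d.\ vectors, so Jensen's inequality shows that
\begin{equation}\label{eq:basic}
V_k\text{ is nondecreasing}\qquad\text{and}\qquad V_k/k\text{ is nonincreasing}.
\end{equation}

The \emph{Bayesian bootstrap} \cite{rubin} of size $N$ is the random measure $\beta_N=\sum_{i\le N}w_i\delta_{X_i}$, where the $X_i$ are i.i.d.\ from $\mu$ and $w$ is independent of them and uniform on the probability simplex.

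\begin{theorem}[Xu {\cite[Theorem 2]{xu}}, for the cost $d$]\label{thm:xu}
Fix points $x_1,\dots,x_k$, not necessarily distinct, and a probability measure $\nu$ with finite first moment. Let $w$ be uniform on the simplex and let $\nu_k$ be the empirical measure of $k$ i.i.d.\ draws from $\nu$. Then
\[
\E\,\W_1\Big(\frac1k\sum_i\delta_{x_i},\ \nu_k\Big)=\E\,\W_1\Big(\sum_iw_i\delta_{x_i},\ \nu\Big).
\]
In particular, $\Var_k(\mu)=\E\,\W_1(\beta_k,\mu)$.
\end{theorem}
For completeness, Appendix~\ref{app:xu} gives a short alternative proof.

\begin{definition}[Gaussian width]
For a probability measure $\nu=\sum_{i\le N}w_i\delta_{x_i}$, let $G$ be a centered Gaussian vector with covariance $\diag(w)-ww^\top$. Then $\G(\nu)=\E\|\sum_iG_i\delta_{x_i}\|$.
\end{definition}
Thus $\G(\nu)$ is the expected supremum of the $\nu$-Brownian bridge over the 1-Lipschitz functions.

\section{A Speed Limit for $k$-Variance}

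\subsection{Monotonicity at the Parametric Rate}

The cleanest statement holds when the sample size is random.

\begin{theorem}[Poisson sample sizes]\label{thm:poisson}
Let $K_t$ be Poisson with mean $t$. For every $\mu$, the function
\[
t\ \longmapsto\ \sqrt t\;\E\,\Var_{K_t+1}(\mu)=\frac{\E V_{K_t}}{\sqrt t}
\]
is nondecreasing on $(0,\infty)$.
\end{theorem}

Fixing the sample sizes costs a factor that tends to one and depends only on the larger size.

\begin{theorem}[Fixed sample sizes]\label{thm:fixed}
There is a universal constant $C$ such that, for every $\mu$ and all $1\le k<m$,
\[
\Big(1+\frac1{100k}\Big)\sqrt k\,\Var_k(\mu)\ \le\ (1+\varepsilon_m)\sqrt m\,\Var_m(\mu),
\qquad \varepsilon_m=\min\Big\{\frac1{2\sqrt m},\ \frac{C\log m}{m}\Big\}.
\]
In particular, $\sqrt k\,\Var_k(\mu)\le\sqrt m\,\Var_m(\mu)$ whenever $m/\log m\ge100Ck$.
\end{theorem}

\begin{corollary}[The limit is the supremum]\label{cor:limit}
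For every $\mu$, the sequence $\sqrt k\,\Var_k(\mu)$ converges in $[0,\infty]$ to its supremum. If $\mu$ has finite support, the limit is $\sqrt2\,\G(\mu)$, so that
\[
\Var_k(\mu)\le\sqrt{2/k}\;\G(\mu)\qquad\text{for every }k\ge1.
\]
\end{corollary}
Indeed, Theorem~\ref{thm:fixed} bounds every term of the sequence by its limit inferior. For finite support, the limit is given by the central limit theorem, and the means converge because the second moments are bounded. The Gaussian approximation therefore never underestimates the $k$-variance, even when $\mu$ has many more than $k$ atoms.

\subsection{A Gaussian Formula for Averaged $k$-Variances}

Let $\omega_j=\binom{2j}{j}4^{-j}$. Arrange $2N$ objects in $N$ pairs, choose $N$ of the objects uniformly at random, and let $J_N$ count the pairs that are chosen completely. Then
\begin{equation}\label{eq:J}
\PP(J_N=j)=\frac{1}{\omega_N}\,2^{-N}\binom N{2j}\omega_j .
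\end{equation}
This variable is concentrated near $N/4$. Averaging the matching cost over it gives a Gaussian quantity, with no error term.

\begin{theorem}[Gaussian formula]\label{thm:identity}
For every $\mu$ and every $N\ge2$,
\[
\E\,\G(\beta_N)=\sqrt{2\pi}\;2^{-N}\sum_j\binom N{2j}\omega_jV_j=\sqrt{2\pi}\,\omega_N\,\E V_{J_N}.
\]
\end{theorem}
We sketch the arguments here; complete proofs are in the appendix. Put independent Laplace weights on $N$ sample points and condition their sum to be zero. Splitting the weights by sign produces two independent Bayesian bootstraps, whose distance can be computed from Theorem~\ref{thm:xu}. Writing the weights as Gaussians with exponential variances produces $\G(\beta_N)$ instead.

The Gaussian side is monotone even before we average over the sample points.

\begin{theorem}[Deleting a point]\label{thm:width}
For a tuple $x=(x_1,\dots,x_N)$, let $g(x)=\E\,\G(\sum_iw_i\delta_{x_i})$ with $w$ uniform on the simplex. Let $x_{-i}$ be the tuple with $x_i$ deleted. Then, for $N\ge2$,
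\[
\frac1N\sum_{i=1}^Ng(x_{-i})\le\Big(1-\frac1{(N-1)^2}\Big)g(x).
\]
\end{theorem}
Each edge of the polytope of 1-Lipschitz functions splits the points into two groups, and its normal cone is a product of two cones, one for each group. The Gaussian measure of that cone is unchanged when the total mass of a group is rescaled. This reduces the effect of deleting a point to a Beta integral for each edge, and all of these integrals have the same sign.

Combining the two theorems, we obtain
\begin{equation}\label{eq:Gamma}
\Gamma_2\le\Gamma_3\le\Gamma_4\le\cdots,\qquad\text{where}\quad
\Gamma_N=\kappa_N\,\E V_{J_N},\quad \kappa_N=2\sqrt\pi\,\frac N{N-1}\,\omega_N .
\end{equation}
This is because $\Gamma_N=\sqrt2\,\frac N{N-1}\E\,\G(\beta_N)$ and $1-(N-1)^{-2}=\frac{N}{N-1}\cdot\frac{N-2}{N-1}$. Theorem~\ref{thm:poisson} follows by mixing over $N$.

\subsection{From Averages to a Single Sample Size}

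To remove the averaging, we use that $V_k$ is a convex function of the harmonic number $H_k=\sum_{i\le k}1/i$, where $H_0=0$.

\begin{lemma}[Convexity on the harmonic scale]\label{lem:convex}
The sequence $s_k=k(V_k-V_{k-1})$ is nondecreasing, and $0\le s_k\le V_k$. Consequently, $V_j\ge V_k+s_k(H_j-H_k)$ for all $j\ge0$ and $k\ge1$.
\end{lemma}

\begin{lemma}\label{lem:sandwich}
For $k\ge1$ and $m\ge2$,
\[
\Big(1+\frac1{100k}\Big)\frac{V_k}{\sqrt k}\le\Gamma_{4k+1}
\qquad\text{and}\qquad
\Gamma_{4m}\le\Big(1+\frac1{2\sqrt m}\Big)\frac{V_m}{\sqrt m}.
\]
\end{lemma}
If $k<m$, then $4k+1\le4m$, so Lemma~\ref{lem:sandwich} and \eqref{eq:Gamma} prove Theorem~\ref{thm:fixed} with the error $1/(2\sqrt m)$. The error $O(\log m/m)$ comes from a lower bound on $s_j$ for $j$ near $m$ (Appendix~\ref{app:fixed}).

\section{Measuring Generalization from a Subsample}

Fix an encoder $\phi$, a classifier with margin function $\rho_f$, and a margin $\gamma>0$. Let $p$ be the distribution of the classes and $\mu_c$ the input distribution of class $c$. With $m$ training points per class, the complexity term in \cite[Theorem 2]{chuang} is
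\[
\mathcal C_m=\E_{c\sim p}\Big[\frac{\Lip(\rho_f(\cdot,c))}{\gamma}\,\Var_m(\phi_\#\mu_c)\Big].
\]
Applying Theorem~\ref{thm:fixed} and \eqref{eq:basic} to each class gives the following.

\begin{corollary}
For $k<m$, we have $(1+\varepsilon_m)^{-1}\sqrt{k/m}\;\mathcal C_k\le\mathcal C_m\le\mathcal C_k$.
\end{corollary}

For $k=100$ and $m=5000$, the ratio $\mathcal C_m/\mathcal C_k$ lies in $[0.140,1]$, whereas \eqref{eq:basic} gives $[0.02,1]$. The new interval is essentially optimal for Euclidean features. If each class is uniform on two points, the ratio is $\omega_{5000}/\omega_{100}<0.142$. If each class is uniform on $M$ orthonormal vectors, the ratio tends to $1$ as $M\to\infty$. These statements concern the population $k$-variances of a fixed network.

\section{Analysis: Sharpness and Scope}\label{sec:analysis}

\paragraph{The exponent and the constant.} For the uniform measure on two points at distance one, $\Var_k=\omega_k$ (see \cite[Example 6.4]{solomon}). Hence $\sqrt k\,\Var_k=\pi^{-1/2}(1-\frac1{8k}+O(k^{-2}))$. Neither the exponent $1/2$ nor the leading constant one can be improved, and the gain $1/(100k)$ in Theorem~\ref{thm:fixed} has the right order.

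\paragraph{One sample versus two.} Jensen's inequality and the triangle inequality give $\frac12\Var_k(\mu)\le\E\,\W_1(\mu_k,\mu)\le\Var_k(\mu)$. Theorem~\ref{thm:fixed} thus removes the logarithm and the divisibility condition from \eqref{eq:boed}: for all $k<m$,
\[
\E\,\W_1(\mu_m,\mu)\ \ge\ \frac1{2+m^{-1/2}}\sqrt{\frac km}\ \E\,\W_1(\mu_k,\mu).
\]
Constant one, however, is false for a single sample. In the two-point example, $\sqrt k\,\E\,\W_1(\mu_k,\mu)$ equals $1/2$ at $k=1$ and tends to $(2\pi)^{-1/2}<1/2$.

\paragraph{Other function classes.} Let $\mu$ be uniform on $M$ points at mutual distance one, and let $\mathcal H$ consist of the indicators of single points. For each fixed $k$, the discrepancy $\E\sup_{h\in\mathcal H}\int h\,d(\mu_k-\mu_k')$ tends to $1/k$ as $M\to\infty$. The speed limit can therefore fail by an arbitrarily large factor for a subclass of the 1-Lipschitz functions.

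\section{Conclusion}\label{sec:conclusion}

We have shown that the $k$-variance obeys a speed limit with the parametric exponent and constant one, whatever the metric space and the measure. The law is exact for Poisson sample sizes and for well separated fixed sizes. We have not removed the factor $1+O(\log m/m)$ for nearby fixed sizes. We conjecture that the two-point measure decays fastest at every step, that is,
\[
\Var_k(\mu)\ge\frac{2k-1}{2k}\,\Var_{k-1}(\mu).
\]
This would make $\sqrt k\,\Var_k(\mu)$ nondecreasing. Appendix~\ref{app:two} proves the case $k=2$.

\appendix
\section{Proofs}

Coupling the samples shows that $|\Var_k(\mu)-\Var_k(\nu)|\le2\W_1(\mu,\nu)$ for every $k$. Finitely supported measures are dense in $\W_1$, so we may assume finite support when proving inequalities between $k$-variances.

We use two facts about i.i.d.\ standard exponentials $\tau_1,\dots,\tau_N$. First, $\tau/\sum_i\tau_i$ is uniform on the simplex and independent of $\sum_i\tau_i$. Second, if $u$ is continuous on $[0,\infty)$ and $C^1$ on $(0,\infty)$, with $\E|u'(\tau_1)|<\infty$, then Fubini's theorem gives
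\begin{equation}\label{eq:ibp}
\E[u(\tau_1)-u(0)]=\E\,u'(\tau_1).
\end{equation}

\subsection{Proof of Xu's Identity}\label{app:xu}

The argument is modeled on the computation of volumes of Minkowski sums of simplices through matchings in \cite{postnikov}.

\begin{proof}[Proof of Theorem~\ref{thm:xu}]
The case $k=1$ is immediate. Both sides are 1-Lipschitz in $\nu$, so assume that $\nu$ has finitely many atoms. Let $\Delta$ be the probability simplex in $\R^k$, with Lebesgue measure in its first $k-1$ coordinates. Consider real cost vectors $a^1,a^2,\ldots\in\R^k$, one for each atom, with all entries at most $L$. Allow arbitrary masses $\nu_j\ge0$, with sum $s$. For $w\in s\Delta$, let $T(w,\nu)$ be the optimal transport cost for the costs $a^j_i$, and put $I(\nu)=\int_{s\Delta}T(w,\nu)\,dw$.

The sets $P(a)=\{(w,h):w\in\Delta,\ \langle a,w\rangle\le h\le L\}$ are compact and convex in $\R^{k-1}\times\R$, and
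\[
\sum_j\nu_jP(a^j)=\{(w,h):w\in s\Delta,\ T(w,\nu)\le h\le Ls\}.
\]
Thus $I(\nu)$ equals $Ls^k/(k-1)!$ minus the volume of this sum. Minkowski's theorem on mixed volumes \cite[Section 5.1]{schneider} gives
\begin{equation}\label{eq:mixed}
I(\nu)=\sum_{j_1,\dots,j_k}\nu_{j_1}\cdots\nu_{j_k}\,M(a^{j_1},\dots,a^{j_k}),
\end{equation}
where $M$ is $L/(k-1)!$ minus the mixed volume of the corresponding sets $P(\cdot)$. Mixed volumes are symmetric and monotone under inclusion, so $M$ is symmetric and nondecreasing in the costs.

We claim that $k!\,M(a^1,\dots,a^k)$ is the optimal assignment cost of the matrix $(a^j_i)$. This number is the coefficient of $\nu_1\cdots\nu_k$ in the polynomial $I$ built from these $k$ vectors, so it does not depend on $L$. Adding $u_i+v_j$ to each $a_i^j$ adds
\[
\frac{s^k}{k!}\sum_iu_i+\frac{s^{k-1}}{(k-1)!}\sum_jv_j\nu_j
\]
to $I$. Both the coefficient and the assignment cost therefore change by $\sum_iu_i+\sum_jv_j$. By linear programming duality and relabeling, we may assume $0\le a^j_i\le L\mathbf 1_{i\ne j}$ for some $L$, and must show that the coefficient vanishes. It vanishes for the zero matrix. For the matrix $L\mathbf 1_{i\ne j}$ we have $T=L\sum_i(w_i-\nu_i)_+$ and $I=L\sum_i(s-\nu_i)^k/k!$. The $i$-th summand does not involve $\nu_i$, so the coefficient vanishes again. Monotonicity proves the claim.

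Finally, take $s=1$ and multiply \eqref{eq:mixed} by $(k-1)!$. The left side becomes $\E\,T(w,\nu)$, and the right side becomes $1/k$ times the expected assignment cost.
\end{proof}

\subsection{Proof of the Gaussian Formula}

\begin{lemma}\label{lem:two}
For independent Bayesian bootstraps $\beta_a,\beta_b'$ of $\mu$, with $a,b\ge1$,
\[
\E\,\W_1(\beta_a,\beta_b')=\frac{(a-1)!\,(b-1)!}{(a+b-1)!}\sum_{j\ge1}\binom aj\binom bjV_j .
\]
\end{lemma}

\begin{proof}
Write $\beta_a=\sum_iw_i\delta_{X_i}$ and $\beta'_b=\sum_lw'_l\delta_{X'_l}$. Given $w$, draw $b$ independent labels from $\{1,\dots,a\}$ with probabilities $w$, and let $Z_1,\dots,Z_b$ be the corresponding points $X_i$. Apply Theorem~\ref{thm:xu} conditionally twice, first with the points $X'$ and $\nu=\beta_a$, and then with the points $Z$ and $\nu=\mu$:
\[
\E\,\W_1(\beta_a,\beta'_b)=\E\,\W_1\Big(\frac1b\sum_l\delta_{Z_l},\frac1b\sum_l\delta_{X'_l}\Big)=\E\,\W_1\Big(\sum_lw'_l\delta_{Z_l},\mu\Big).
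\]
Let $n_i$ count the draws of label $i$. By the Dirichlet integral, $(n_1,\dots,n_a)$ is uniform over the $\binom{a+b-1}{b}$ nonnegative integer vectors with sum $b$. It is independent of the $X_i$. Exactly $\binom aj\binom{b-1}{j-1}$ of these vectors have $j$ nonzero entries.

Condition on the set of labels drawn, say of size $j$, and add up the weights $w'_l$ that share a label. Given the counts, the resulting vector $u$ is Dirichlet with the nonzero counts as parameters. After averaging over the counts, its density is proportional to
\[
\sum_{\substack{n_1+\dots+n_j=b\\ n_i\ge1}}\ \prod_{i=1}^j\frac{u_i^{n_i-1}}{(n_i-1)!}=\frac{(u_1+\dots+u_j)^{b-j}}{(b-j)!},
\]
which is constant on the simplex. Hence $\sum_lw'_l\delta_{Z_l}$ has the conditional law of $\beta_j$, and Theorem~\ref{thm:xu} yields
\[
\E\,\W_1(\beta_a,\beta'_b)=\binom{a+b-1}{b}^{-1}\sum_{j\ge1}\binom aj\binom{b-1}{j-1}\Var_j(\mu).
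\]
To finish, use $\binom{b-1}{j-1}=\frac jb\binom bj$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:identity}]
Equip $\R^N_0=\{z\in\R^N:\sum_iz_i=0\}$ with the measure $dz=dz_1\cdots dz_{N-1}$, which is invariant under permutations of the $N$ coordinates. We compute in two ways the quantity
\[
L_N=\E\int_{\R^N_0}\Big\|\sum_iz_i\delta_{X_i}\Big\|\ \prod_{i=1}^N\frac{e^{-|z_i|}}2\ dz .
\]

The density $\frac12e^{-|z_i|}$ is the mean of the $\mathcal N(0,2\tau_i)$ density over a standard exponential $\tau_i$. Fix $\tau$, and put $\sigma=\sum_i\tau_i$ and $w=\tau/\sigma$. On $\R^N_0$, the product of the Gaussian densities equals the density of the sum at zero, namely $(4\pi\sigma)^{-1/2}$, times the conditional density given that the sum is zero. The conditional law is centered Gaussian with covariance $2\sigma(\diag(w)-ww^\top)$. By homogeneity of the norm,
\[
L_N=\E\Big[\frac{\sqrt{2\sigma}}{\sqrt{4\pi\sigma}}\ \G\Big(\sum_iw_i\delta_{X_i}\Big)\Big]=\frac{\E\,\G(\beta_N)}{\sqrt{2\pi}}.
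\]

Next, consider a region of $\R^N_0$ on which $a$ specified coordinates are positive and the other $b=N-a$ are negative. Write $z=r(w,-w')$, with $r>0$ and $w,w'$ in the two simplices. Then $dz$ is the product of $\frac{r^{N-2}\,dr}{(a-1)!(b-1)!}$ and the uniform probability measures on the simplices. The norm is $r$ times the distance between two independent bootstraps, and the product of densities is $2^{-N}e^{-2r}$. Since $\int_0^\infty r^{N-1}e^{-2r}dr=2^{-N}(N-1)!$, Lemma~\ref{lem:two} gives
\begin{equation}\label{eq:L}
L_N=4^{-N}\sum_{j\ge1}V_j\sum_a\binom Na\binom aj\binom{N-a}j=2^{-N}\sum_j\binom N{2j}\omega_jV_j .
\end{equation}
The last step uses that the inner sum equals $\binom N{2j}\binom{2j}j2^{N-2j}$: choose two disjoint sets of size $j$ first, and then a sign for each remaining index.
\end{proof}

\subsection{Proof of the Deletion Inequality}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
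Let $d_{ij}=d(x_i,x_j)$. Lipschitz functions extend from subsets, so for $z\in\R^N_0$,
\[
f(z):=\Big\|\sum_iz_i\delta_{x_i}\Big\|=\max_{h\in P}\langle h,z\rangle,\qquad
P=\{h\in\R^N/\R\mathbf 1:\ h_i-h_j\le d_{ij}\text{ for all }i\ne j\}.
\]
Adding $\epsilon$ to every $d_{ij}$ with $i\ne j$ changes $f(z)$ by at most $\epsilon\sum_i|z_i|$. We may therefore assume that these distances are positive, so that $P$ is a full-dimensional polytope. For a set of indices $S$, write $z(S)=\sum_{i\in S}z_i$.

\emph{Step 1: the edges of $P$.} For an edge $e$, let $\mathcal T_e$ be the set of pairs $(i,j)$ whose constraint is tight along all of $e$. The direction space of $e$ consists of the vectors, modulo $\R\mathbf 1$, that are constant on each connected component of the undirected graph defined by $\mathcal T_e$. This space has dimension one, so there are exactly two components, $S_e$ and $S_e^c$. The endpoints of $e$ thus differ by $\ell_e\mathbf 1_{S_e}$ for some $\ell_e>0$. The normal cone $\mathcal K_e$ of $e$ is generated by the vectors $\mathbf 1_{\{i\}}-\mathbf 1_{\{j\}}$ with $(i,j)\in\mathcal T_e$. No such pair joins the two components. Hence
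\begin{equation}\label{eq:product}
\mathcal K_e=\mathcal K_e'\times\mathcal K_e'',
\end{equation}
where the factors are cones in the zero-sum subspaces of $\R^{S_e}$ and $\R^{S_e^c}$.

\emph{Step 2: the width and its derivative.} Fix a nonzero $u\in\R^N_0$. Along almost every line with direction $u$, the function $f$ is piecewise linear, and its slope changes only when the line crosses the relative interior of some $\mathcal K_e$. At such a crossing the slope increases by $\ell_e|u(S_e)|$. As distributions on $\R^N_0$, therefore,
\[
\partial_u^2f=\sum_e\ell_e\,u(S_e)^2\,\mathbf 1_{\mathcal K_e}(z)\,\delta(z(S_e)).
\]
Let $G$ be a centered nondegenerate Gaussian vector in $\R^N_0$ with covariance $\Sigma$, and set
\[
v_e=\E\,G(S_e)^2,\qquad\alpha_e=\PP\big(G\in\mathcal K_e\mid G(S_e)=0\big).
\]
The integral of the density of $G$ against $\mathbf 1_{\mathcal K_e}\delta(z(S_e))$ is $\alpha_e/\sqrt{2\pi v_e}$. Now let $\Sigma$ depend smoothly on a parameter $\theta$, and write $d\Sigma/d\theta=\sum_r\lambda_ru_ru_r^\top$ with $u_r\in\R^N_0$. By the heat equation, the derivative of the density is obtained by applying $\frac12\sum_r\lambda_r\partial_{u_r}^2$ to it. Integrating by parts and using $\sum_r\lambda_ru_r(S_e)^2=dv_e/d\theta$, we get
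\begin{equation}\label{eq:derivative}
\frac d{d\theta}\E f(G)=\frac1{\sqrt{2\pi}}\sum_e\ell_e\,\alpha_e\,\frac d{d\theta}\sqrt{v_e}.
\end{equation}
For the path $\theta^2\Sigma$, homogeneity of $f$ turns this into
\begin{equation}\label{eq:value}
\E f(G)=\frac1{\sqrt{2\pi}}\sum_e\ell_e\,\alpha_e\sqrt{v_e}.
\end{equation}

\emph{Step 3: independence.} Let $\tau_1,\dots,\tau_N$ be i.i.d.\ standard exponentials. Take $w=\tau/\sum_i\tau_i$ and $\Sigma=\diag(w)-ww^\top$. Fix an edge $e$ and write
\[
S=S_e,\quad a=|S|,\quad b=N-a,\quad A=\tau(S),\quad B=\tau(S^c),\quad p=\frac A{A+B},\quad q=1-p.
\]
Then $v_e=pq$. The vector $G$ consists of independent $\mathcal N(0,w_i)$ variables conditioned to have sum zero. Given also that $G(S)=0$, its two blocks are independent and have the form $\sqrt p\,G'$ and $\sqrt q\,G''$. The law of $G'$ depends only on $(\tau_i/A)_{i\in S}$, and that of $G''$ only on $(\tau_i/B)_{i\notin S}$. By \eqref{eq:product},
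\[
\alpha_e=\PP(G'\in\mathcal K'_e\mid\tau)\;\PP(G''\in\mathcal K''_e\mid\tau)
\]
is a function of these two normalized vectors. It is therefore independent of $(A,B)$.

\emph{Step 4: a Beta integral.} Since $\sqrt{v_e}=\sqrt{AB}/(A+B)$, we have $|\partial_{\tau_i}\sqrt{v_e}|\le(AB)^{-1/2}$, which is integrable, and
\[
\sum_i\partial_{\tau_i}\sqrt{v_e}=(a\,\partial_A+b\,\partial_B)\sqrt{v_e}=\frac{\sqrt{pq}}{A+B}\Big(\frac a{2p}+\frac b{2q}-N\Big).
\]
Here $p\sim\mathrm{Beta}(a,b)$ is independent of $A+B$, and $\E(A+B)^{-1}=1/(N-1)$. The recurrence for the Beta function gives $\E[\sqrt{pq}/p]=\frac N{a-1/2}\E\sqrt{pq}$, and likewise for $q$. Thus
\begin{align*}
\E\sum_i\partial_{\tau_i}\sqrt{v_e}
&=\frac N{N-1}\Big(\frac a{2a-1}+\frac b{2b-1}-1\Big)\E\sqrt{v_e}\\
&=\frac N{(2a-1)(2b-1)}\,\E\sqrt{v_e}\ \ge\ \frac N{(N-1)^2}\,\E\sqrt{v_e},
\end{align*}
where we used $(2a-1)+(2b-1)=2(N-1)$.

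\emph{Step 5: conclusion.} The function $F(\tau)=\G(\sum_iw_i\delta_{x_i})$ is bounded and continuous on $[0,\infty)^N\setminus\{0\}$, and smooth in the interior. Its mean is $g(x)$, and setting $\tau_i=0$ changes its mean to $g(x_{-i})$. By \eqref{eq:ibp}, \eqref{eq:derivative} and Step 3,
\[
\sum_i\big(g(x)-g(x_{-i})\big)=\E\sum_i\partial_{\tau_i}F=\frac1{\sqrt{2\pi}}\sum_e\ell_e\,\E[\alpha_e]\;\E\sum_i\partial_{\tau_i}\sqrt{v_e}.
\]
By \eqref{eq:value} and Step 3, $g(x)=(2\pi)^{-1/2}\sum_e\ell_e\E[\alpha_e]\,\E\sqrt{v_e}$. Step 4 now shows that the right side above is at least $Ng(x)/(N-1)^2$. Dividing by $N$ finishes the proof.
\end{proof}

\subsection{Proof of Monotonicity for Poisson Sample Sizes}

\begin{proof}[Proof of Theorem~\ref{thm:poisson}]
The equality in the statement is the Poisson identity $\E[K_tu(K_t)]=t\,\E u(K_t+1)$. Let $L_N$ be as in \eqref{eq:L}, with $L_0=L_1=0$. For $N\ge2$ we have $L_N=\frac{N-1}{N}\Gamma_N/(2\sqrt\pi)$, which is nondecreasing by \eqref{eq:Gamma}. If $M_v$ is Poisson with mean $4v$, then \eqref{eq:L} gives
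\[
\E L_{M_v}=e^{-2v}\sum_j\frac{v^{2j}}{(j!)^2}V_j .
\]
Since $\frac2t\int_0^\infty v^{2j+1}e^{-v^2/t}dv=t^jj!$, it follows that
\[
\E V_{K_t}=\frac2t\int_0^\infty v\,e^{-(v-t)^2/t}\;\E L_{M_v}\,dv .
\]
Write $\E L_{M_v}=\rho(v)\lambda(v)$, where
\[
\rho(v)=\PP(M_v\ge2)=1-(1+4v)e^{-4v},\qquad\lambda(v)=\E[L_{M_v}\mid M_v\ge2].
\]
Let $\pi_t$ be the probability measure on $(0,\infty)$ with density proportional to $v\rho(v)e^{2v-v^2/t}$. Then
\begin{equation}\label{eq:factor}
\frac{\E V_{K_t}}{\sqrt t}=Z(t)\int\lambda\,d\pi_t,\qquad Z(t)=\frac2{t^{3/2}}\int_0^\infty v\rho(v)e^{-(v-t)^2/t}dv .
\end{equation}

A family of laws with increasing likelihood ratios is stochastically increasing. This applies to the laws of $M_v$ given $M_v\ge2$, so $\lambda$ is nondecreasing. It also applies to the laws $\pi_t$, so $\int\lambda\,d\pi_t$ is nondecreasing in $t$. Finally, $e^{-4v}e^{-(v-t)^2/t}=e^{-(v+t)^2/t}$, and hence
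\[
Z(t)=\frac2{t^{3/2}}\Big(\int_{\R}v\,e^{-(v-t)^2/t}dv-4\int_0^\infty v^2e^{-(v+t)^2/t}dv\Big)
=2\sqrt\pi-8\int_0^\infty u^2e^{-(u+\sqrt t)^2}du .
\]
This is increasing in $t$. Both factors in \eqref{eq:factor} are thus nonnegative and nondecreasing.
\end{proof}

\subsection{Proof of the Bound for Fixed Sample Sizes}\label{app:fixed}

\begin{proof}[Proof of Lemma~\ref{lem:convex}]
The bounds $0\le s_k\le V_k$ follow from \eqref{eq:basic}. Assume that $\mu$ has finite support, and put
\[
\xi_i=\delta_{X_i}-\mu,\qquad T_k=\sum_{i\le k}\tau_i\xi_i,\qquad\Xi_k=\sum_{i\le k}\xi_i .
\]
These are random vectors in a finite-dimensional space, and Theorem~\ref{thm:xu} gives $V_k=\E\|T_k\|$. By mollification, the norm is a uniform limit of smooth convex functions $\psi$, each with bounded first and second derivatives. It suffices to prove monotonicity with $\E\psi(T_k)$ in place of $V_k$. By \eqref{eq:ibp} and exchangeability,
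\[
s_k=k\,\E\langle\nabla\psi(T_k),\xi_k\rangle=\E\langle\nabla\psi(T_k),\Xi_k\rangle .
\]
The vector $\xi_k$ is centered and independent of $T_{k-1}$. Using \eqref{eq:ibp} and exchangeability again, for $k\ge2$,
\[
s_k-s_{k-1}=\E\langle\nabla\psi(T_k)-\nabla\psi(T_{k-1}),\Xi_k\rangle
=\E\,\nabla^2\psi(T_k)[\xi_k,\Xi_k]=\frac1k\,\E\,\nabla^2\psi(T_k)[\Xi_k,\Xi_k]\ge0 .
\]
The last assertion of the lemma follows by summing $V_i-V_{i-1}=s_i/i$.
\end{proof}

We next record some moments of $J_N$. Counting pairs gives $\E J_N=\frac{N(N-1)}{2(2N-1)}$ and $\E[J_N(J_N-1)]=\frac{N(N-1)(N-2)(N-3)}{4(2N-1)(2N-3)}$. For $N\ge2$, it follows that
\begin{equation}\label{eq:variance}
\E(J_N-\E J_N)^2=\frac{N^2(N-1)^2}{2(2N-1)^2(2N-3)}\le\frac{N(N-1)}{8(2N-3)}\le\frac{N+2}{16}.
\end{equation}
With $(\theta)_j$ denoting the rising factorial, Gauss's summation of ${}_2F_1(-\frac N2,\frac{1-N}2;\theta;1)$ reads
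\[
\sum_j\frac{N!}{(N-2j)!\,j!\,(\theta)_j\,4^j}=2^N\frac{(\theta-\frac12)_N}{(2\theta-1)_N}.
\]
At $\theta=1$ the summands are proportional to \eqref{eq:J}. Taking the logarithmic derivative there gives
\begin{equation}\label{eq:harmonic}
\E H_{J_N}=3H_N-2H_{2N}.
\end{equation}
We also use Wallis's bounds $(\pi(N+\frac12))^{-1/2}\le\omega_N\le(\pi N)^{-1/2}$ and DeTemple's bounds \cite{detemple} $0<H_n-\log(n+\frac12)-\gamma_0<\frac1{24n^2}$, where $\gamma_0$ is Euler's constant.

\begin{proof}[Proof of Lemma~\ref{lem:sandwich}]
Let $N=4k+1$, so that $k+\frac12=(N+1)/4$. By \eqref{eq:harmonic} and DeTemple's bounds,
\[
H_k-\E H_{J_N}\le\log\frac{(N+1)(N+\frac14)^2}{(N+\frac12)^3}+\frac1{24k^2}+\frac1{48N^2}\le\frac1{23k^2},
\]
since the logarithm is nonpositive by the AM--GM inequality. Lemma~\ref{lem:convex} then gives $\E V_{J_N}\ge(1-\frac1{23k^2})V_k$. By Wallis's bound, $k\kappa_N^2\ge\frac{(4k+1)^2}{16k^2+6k}\ge1+\frac1{8k}$. Therefore
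\[
\Gamma_N^2\ge\Big(1+\frac1{8k}\Big)\Big(1-\frac2{23k}\Big)\frac{V_k^2}k\ge\Big(1+\frac5{184k}\Big)\frac{V_k^2}k\ge\Big(1+\frac1{100k}\Big)^2\frac{V_k^2}k .
\]

For the second inequality, let $J=J_{4m}$ and $b=m-\E J=\frac m{8m-1}\ge\frac18$. By \eqref{eq:variance},
\[
\E(J-m)^2\le\frac m4+\frac18+b^2\le\Big(\frac{\sqrt m}2+b\Big)^2 .
\]
Hence $\E(J-m)_+=\frac12(\E|J-m|-b)\le\sqrt m/4$. By \eqref{eq:basic}, $V_j\le V_m(1+(j-m)_+/m)$ for all $j$. Together with Wallis's bound, this gives
\[
\Gamma_{4m}\le\frac{1+\frac1{4\sqrt m}}{1-\frac1{4m}}\cdot\frac{V_m}{\sqrt m}.
\]
The first factor is at most $1+\frac1{2\sqrt m}$ exactly when $m\ge\sqrt m+\frac12$, which holds for $m\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
The error $1/(2\sqrt m)$ was obtained after Lemma~\ref{lem:sandwich}. By enlarging $C$, we may thus assume that $m$ exceeds a universal constant. All implied constants below are universal. If $V_m=0$, then $V_k=0$ and there is nothing to prove. Otherwise, rescale the metric so that $V_m=1$. By \eqref{eq:basic}, $j/m\le V_j\le1$ for $j\le m$, and $V_j\le2$ for $j\le2m$.

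Set $r=\lceil\sqrt{2m\log m}\rceil$ and $\eta=r/m$, so that $1/m\le\eta^2=O(\log m/m)$. For integers $m/2\le n\le m$, we have $J_{4n}\le2m$ and
\begin{equation}\label{eq:window}
\kappa_{4n}=\frac{1+O(1/m)}{\sqrt n},\qquad
\E H_{J_{4n}}=\log n+\gamma_0+O(1/m),\qquad
\PP(|J_{4n}-n|>r)=O(m^{-3}).
\end{equation}
The first two estimates follow from Wallis's bounds and \eqref{eq:harmonic}. For the third, \eqref{eq:J} and $\omega_j\le1$ bound the probability by $\omega_{4n}^{-1}\PP(|\mathrm{Bin}(4n,\frac12)-2n|>2r)$. By Hoeffding's inequality, this is at most $2\omega_{4n}^{-1}e^{-2r^2/n}$.

\emph{Step 1: the slope near $m$.} Let $s=s_{m-2r}\in[0,1]$, $n_1=m-5r$ and $n_2=m-3r$. Take $J$ and $J'$ with the laws of $J_{4n_1}$ and $J_{4n_2}$. Outside an event of probability $O(m^{-3})$, we have $J\le J'\le m-2r$, and then Lemma~\ref{lem:convex} gives $V_{J'}-V_J\le s(H_{J'}-H_J)$. On the exceptional event, both sides are $O(\log m)$. Hence
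\[
\E V_{J'}-\E V_J\le s\log\frac{n_2}{n_1}+O(1/m)=2s\eta+O(\eta^2).
\]
On the other hand, $\Gamma_{4n_2}\ge\Gamma_{4n_1}$ and $\E V_J=1+O(\eta)$, so
\[
\E V_{J'}-\E V_J\ge\Big(\frac{\kappa_{4n_1}}{\kappa_{4n_2}}-1\Big)\E V_J=\eta+O(\eta^2).
\]
Comparing the two bounds gives $s\ge\frac12-O(\eta)$. By Lemma~\ref{lem:convex}, for $m-2r\le j\le m$,
\begin{equation}\label{eq:near}
V_j=1-\sum_{i=j+1}^m\frac{s_i}i\le1-s\,\frac{m-j}m\le1-\frac{m-j}{2m}+O(\eta^2).
\end{equation}

\emph{Step 2: $k\ge m-2r$.} Here $\sqrt{k/m}=1-\frac{m-k}{2m}+O(\eta^2)$ and $\frac1{100k}=O(\eta^2)$. Thus \eqref{eq:near} gives
\[
\Big(1+\frac1{100k}\Big)\frac{V_k}{\sqrt k}\le\frac{1+O(\eta^2)}{\sqrt m}.
\]

\emph{Step 3: $k<m-2r$.} Let $n=m-r$. By \eqref{eq:window}, \eqref{eq:near} and $\E J_{4n}\le n$, we have $\E V_{J_{4n}}\le1-\frac\eta2+O(\eta^2)$. Also $\kappa_{4n}=m^{-1/2}(1+\frac\eta2+O(\eta^2))$. Since $4k+1\le4n$, Lemma~\ref{lem:sandwich} and \eqref{eq:Gamma} give
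\[
\Big(1+\frac1{100k}\Big)\frac{V_k}{\sqrt k}\le\Gamma_{4n}\le\frac{1+O(\eta^2)}{\sqrt m}.
\]
In both cases this is the claim, because $\sqrt m\,\Var_m(\mu)=m^{-1/2}$ and $\eta^2=O(\log m/m)$.
\end{proof}

\subsection{The First Case of the Conjecture}\label{app:two}

Let $X,X',Y,Y'$ be i.i.d.\ from $\mu$, and put $u=d(X,\cdot)-d(X',\cdot)$. The costs of the two matchings between $(X,X')$ and $(Y,Y')$ each have mean $2V_1$, and they differ by $u(Y)-u(Y')$. Hence
\[
V_2=2V_1-\tfrac12\,\E|u(Y)-u(Y')| .
\]
Given $X$ and $X'$, the variable $u(Y)$ lies in an interval of length $2d(X,X')$. If $F$ is its conditional distribution function, the conditional mean of $|u(Y)-u(Y')|$ is $2\int F(1-F)\le d(X,X')$. Therefore $V_2\ge\frac32V_1$, that is, $\Var_2(\mu)\ge\frac34\Var_1(\mu)$.

\end{document}
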